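\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Economies of Scale in Distributed Functional Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the minimal order of a distributed functional observer is additive: do $m$ independent copies of a plant cost $m$ times as much as one? We consider discrete-time LTI observers on a fixed directed graph in which a strongly connected group of leaders can reconstruct the state, and we count the largest order among the remaining nodes, which have no sensors. The order is not additive, and the saving can be an arbitrarily large factor. For every $q$ and $\varepsilon>0$ there are a network and a scalar function that need order greater than $q$, while many copies of that function need fewer than $1+\varepsilon$ states each. We also determine the limiting order per copy exactly, for the worst network and for directed rings and lattices whose size tends to infinity. A function whose unstable part has observability index $\mu$ costs $1+\frac12+\dots+\frac1\mu$ states on the ring, which is the worst case, and $2\mu/(\mu+1)$ states on the square lattice. The optimal observers store linear combinations of predictions of unrelated plants.
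\end{abstract}

\section{Introduction}
Suppose that every node of a network has to track $r$ linear functions of the state of a linear time-invariant (LTI) plant,
\begin{equation}\label{plant}
x[k+1]=Ax[k],\qquad \psi[k]=Lx[k],
\end{equation}
where $x[k]\in\mathbb R^n$ and $L\in\mathbb R^{r\times n}$ has rank $r$. Node $j$ may have a measurement $y_j[k]=C_jx[k]$, and the nodes exchange one round of messages per time step. Mitra and Sundaram \cite{MS} introduced this problem. They select \emph{leader} nodes, some of whose measurements evolve autonomously together with $\psi$, and let every node estimate this augmented vector. Its dimension $r^\star$ is the order of their observer. They leave the minimal order open.

Now let the same network monitor $m$ copies of the plant, with unrelated initial states. The copies share no state and no measurement, so one would expect to need $m$ times the memory. This paper examines that expectation.

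Distributed state observers \cite{MS2,PM,WM,Han} give a node without sensors at least as many states as the plant has. For centralized functional observers, Darouach \cite{Dar} characterized when order $r$ suffices, and Fernando \cite{Fer} recently determined the minimal order with assignable poles. Fang, Diagne and Zhu \cite{FDZ} pass predicted values through acyclic networks to compensate for delays, with a bound on the communication load that is linear in the depth. We know of no earlier work on whether the distributed order is additive.

We count the order at the non-leader nodes, which are assumed to have no sensors. The leaders are assumed able to reconstruct the state among themselves. In this setting we prove three results.
\begin{itemize}
\item On directed rings and lattices we find the order per copy exactly, in the limit of many copies and large size. Under a divisibility condition the formula is already exact at finite size (Theorem~\ref{thm:lattice}).
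\item On the worst network, the order per copy tends to a sum of harmonic numbers. A single copy costs at most $3/2$ times this sum (Theorem~\ref{thm:worst}).
\item On suitable networks, the ratio between the order for one copy and the order per copy is arbitrarily large (Theorem~\ref{thm:gap}).
\end{itemize}

Several tools come from other fields. Lemma~\ref{lem:code} is a version of the multicast theorem of network coding \cite{ACLY}, proved by the method of Koetter and M\'edard \cite{KM}. It is also known there that vector codes can outperform scalar ones \cite{LL}. Harmonic sums occur in priority encoding \cite{PET}, multilevel diversity coding \cite{RYH} and harmonic broadcasting \cite{JT}, and our lattice lower bound adapts the sliding-window argument of \cite{JML}. The doubling schedule in Section~\ref{sec:design} resembles logarithmic checkpointing \cite{Gri}. An observer faces additional constraints: each stored quantity must be renewed from its neighbors at every step, with constant gains and convergent errors.

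\section{System Model}
\subsection{Notation}
The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$. Node $i$ \emph{hears} $j$ if $(j,i)\in\mathcal E$, and $\mathcal N_i$ consists of $i$ and the nodes it hears. For subspaces we write $\dim(V\mid W)=\dim(V+W)-\dim W$, which is nonincreasing in $W$. We put $\mathbb N=\{0,1,\dots\}$ and $h(\mu)=1+\frac12+\dots+\frac1\mu$.

The observability indices of $(A,L)$ are $\mu=\mu_1\ge\dots\ge\mu_r$, and $\kappa_t=|\{a:\mu_a\ge t\}|$. Thus the rows of $L,LA,\dots,LA^{t-1}$ span a space of dimension $\kappa_1+\dots+\kappa_t$.

\subsection{Problem Formulation}
The nodes are divided into a nonempty set $\mathcal S$ of \emph{leaders} and a nonempty set of \emph{followers}. Two assumptions are in force throughout.

\begin{assumption}\label{as:plant}
The pair $(A,L)$ is observable, and all eigenvalues of $A$ have modulus at least $1$.
\end{assumption}

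\begin{assumption}\label{as:net}
The leaders induce a strongly connected subgraph, and the plant is detectable from their joint measurements. Every follower has $C_i=0$ and is reachable from a leader.
\end{assumption}

An \emph{observer} is a family of real systems
\begin{equation}\label{obs}
z_i[k+1]=\sum_{j\in\mathcal N_i}\bigl(F_{ij}z_j[k]+G_{ij}y_j[k]\bigr),\qquad \hat\psi_i[k]=H_iz_i[k],
\end{equation}
such that $\hat\psi_i[k]-\psi[k]\to0$ at every node, for all initial states of the plant and the nodes. The \emph{order} of node $i$ is the dimension of $z_i$. By \cite{MS2} (see also \cite[Lemma~2]{MS}), a jointly detectable plant on a strongly connected graph admits updates of the form \eqref{obs} with $z_j[k]-x[k]\to0$ at every node. So the leaders can serve themselves, and we are concerned with the followers.

By \emph{$m$ copies} of the plant we mean the matrices $I_m\otimes A$, $I_m\otimes L$ and $I_m\otimes C_j$. This replaces $\kappa_t$ by $m\kappa_t$. Let $q_m(\mathcal G)$ be the least $q$ for which $m$ copies have an observer with order at most $q$ at every follower. Observers can be run side by side, so $q_m$ is subadditive in $m$, and the \emph{order per copy}
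\[
q_\infty(\mathcal G)=\lim_{m\to\infty}\frac{q_m(\mathcal G)}{m}\le q_1(\mathcal G)
\]
exists. Let $Q_m$ be the maximum of $q_m(\mathcal G)$ over all networks and measurements that satisfy Assumption~\ref{as:net}.

\begin{problem}
Determine the order per copy, and find how much smaller it can be than the order for one copy.
\end{problem}

\begin{remark}
Assumption~\ref{as:plant} is a normalization. Take any $(A,C,L)$ for which $\mathcal S$ is a feasible leader set in the sense of \cite{MS}. Discard the stable modes, the modes unobservable from $L$, and any rows of $L$ that become redundant. The vector estimated by the leaders in \cite{MS} determines the remaining state, because its row space is invariant and contains that of $L$. Lemma~\ref{lem:labels} below also holds, with the indices of the reduced pair. Hence our bounds apply with those indices.\footnote{Removing the stable modes matters. In the example of \cite[Proposition~1]{MS}, the quantity $x^{(1)}-\frac45x^{(2)}$ decays, so the reduced plant has one state. Contrary to that proposition, first-order observers exist: in its notation, take $\alpha_1=\alpha_2=0$, $\beta_1=\beta_2=12/5$, $\alpha_3=3$ and $w_{32}=1$.} Under Assumption~\ref{as:plant}, the design of \cite{MS} has order $r^\star=n=\sum_t\kappa_t$.
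\end{remark}

\section{Motivation}
We begin with a small instance of the saving. Let
\[
A=\begin{bmatrix}0&1&0\\0&0&1\\8&0&0\end{bmatrix},\qquad L=\begin{bmatrix}1&0&0\end{bmatrix},
\]
so that $\psi[k+3]=8\psi[k]$. The network is the directed ring $0\to1\to\dots\to M\to0$. Node $0$ is the leader and measures the last two states. For six copies of this plant, the design of \cite{MS} has order $18$.

\begin{proposition}
Six separate observers use at least $12M-6$ states in total at the followers. There is a joint observer with $11$ states at each follower.
\end{proposition}

\begin{proof}
For the first claim we use the spaces $V_i$ of Lemma~\ref{lem:labels} below, for one copy. Every follower has order at least $1$. If follower $i<M$ has order $1$, then $V_i=K_1\subseteq V_{i+1}$. Thus $V_{i+1}$ is shift invariant and contains $K_3$, so follower $i+1$ has order at least $3$. The orders therefore sum to at least $2M-1$.

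For the joint observer, call the six functions $\psi_1,\dots,\psi_6$, with subscripts read modulo $6$. At time $k$, follower $i$ holds estimates of
\[
\begin{array}{ll}
\psi_1,\ \dots,\ \psi_6 & \text{at time }k,\\
\psi_{2i-3},\quad \psi_{2i-2}+\psi_{2i-1},\quad \psi_{2i} & \text{at time }k+1,\\
\psi_{2i-1},\quad \psi_{2i} & \text{at time }k+2.
\end{array}
\]
Follower $1$ renews all three lines from the leader's estimate of the state. Follower $i>1$ renews its third line from the first line of $i-1$, multiplied by $8$. It renews its second line from the third lines of $i$ and $i-1$. It renews its first line from the second lines of $i$ and $i-1$, which together determine all six functions. These dependencies are acyclic, so all errors tend to zero.
\end{proof}

For $M\ge7$, the joint observer beats every arrangement of separate observers. It does so by storing the sum of two predictions that belong to different plants. Its order is $6\,h(3)$, which will turn out to be optimal on long rings.

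\section{Prediction Subspaces}
This section describes what the nodes of any observer must hold, and derives a lower bound on lattices.

\begin{lemma}\label{lem:labels}
Given an observer, let $\mathcal A$ be the state matrix of the joint system \eqref{plant}, \eqref{obs}. Let $\mathcal Z$ be its real spectral subspace for the eigenvalues of modulus at least $1$. Regard the coordinates of $x$ and $z_i$ as linear functionals on $\mathcal Z$, and define the shift $s$ on functionals by $sv=v\circ\mathcal A$. Let $V_i$ be spanned by the coordinates of $z_i$, and $K_t$ by those of $Lx,LAx,\dots,LA^{t-1}x$, with $K_0=0$. Then:
\begin{itemize}
\item[(i)] $\dim K_t=\kappa_1+\dots+\kappa_t$;
\item[(ii)] $H_iz_i=Lx$, and hence $K_1\subseteq V_i$, for every $i$;
\item[(iii)] $sz_i=\sum_{j\in\mathcal N_i}F_{ij}z_j$ for every follower $i$ that hears no leader.
\end{itemize}
\end{lemma}

\begin{proof}
The projection $(x,z)\mapsto x$ intertwines $\mathcal A$ with $A$, so it annihilates the stable subspace of $\mathcal A$. It therefore maps $\mathcal Z$ onto $\mathbb R^n$, which gives (i). On a trajectory in $\mathcal Z$, the error $H_iz_i[k]-Lx[k]$ is a combination of terms $k^j\lambda^k$ with $|\lambda|\ge1$. Such a sequence tends to zero only if it vanishes identically, which gives (ii). Part (iii) is \eqref{obs}.
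\end{proof}

\begin{definition}[Directed Lattice]
The network $\mathcal L_{d,M}$ has one leader and the follower set $\{1,\dots,M\}^d$. Follower $i$ hears $i-e_1,\dots,i-e_d$, where the $e_j$ are the unit vectors and any point outside the box stands for the leader. The leader hears $(M,\dots,M)$.
\end{definition}

The case $d=1$ is the directed ring. Put
\[
\Delta_t=\{\alpha\in\mathbb N^d:\alpha^{(1)}+\dots+\alpha^{(d)}\le t-1\},\qquad
b_t=|\Delta_t|=\binom{t+d-1}{d},\qquad
\Lambda_d=\sum_{t=1}^{\mu}\frac{\kappa_t}{b_t}.
\]
The following classical property of P\'olya's urn drives both the lower bound and the matching design.

\begin{lemma}\label{lem:urn}
There is a random sequence $\alpha_1,\alpha_2,\dots$ such that $\alpha_t$ is uniform on $\Delta_t$ and $\alpha_{t+1}-\alpha_t\in\{0,e_1,\dots,e_d\}$.
\end{lemma}

\begin{proof}
Put $e_0=0$, and give $\alpha\in\Delta_t$ the extra coordinate $\alpha^{(0)}=t-1-\sum_{j\ge1}\alpha^{(j)}$. Move from $\alpha$ to $\alpha+e_j$ with probability $(\alpha^{(j)}+1)/(t+d)$, for $0\le j\le d$. If $\alpha_t$ is uniform, then $\beta\in\Delta_{t+1}$ is reached with probability $\sum_{j=0}^d\beta^{(j)}/((t+d)b_t)=t/((t+d)b_t)=1/b_{t+1}$.
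\end{proof}

\begin{proposition}\label{prop:lower}
In every observer on $\mathcal L_{d,M}$, the average order of the followers exceeds $\Lambda_d-n/M$.
\end{proposition}

\begin{proof}
Set $V_v=0$ for points $v\in\mathbb Z^d$ outside the box, and let $\prec$ be the lexicographic order. For $\alpha\in\Delta_t$ define
\begin{align*}
W_t(v,\alpha)&=\sum_{\beta\in\Delta_t,\ \beta\prec\alpha}V_{v+\alpha-\beta},\\
\delta_t(v,\alpha)&=\dim\bigl(V_v\mid W_t(v,\alpha)+K_{t-1}\bigr)-\dim\bigl(V_v\mid W_t(v,\alpha)+K_t\bigr)\ \ge0 .
\end{align*}
We sum these numbers in two ways.

First fix $i\in\{t,\dots,M\}^d$ and let $W=\sum_{\alpha\in\Delta_t}V_{i-\alpha}$. No node of $i-\Delta_{t-1}$ hears the leader, so parts (ii) and (iii) of Lemma~\ref{lem:labels} give $K_t\subseteq W$. Adding the spaces $V_{i-\alpha}$ one at a time, in the order $\prec$, yields
\begin{equation}\label{ball}
\sum_{\alpha\in\Delta_t}\delta_t(i-\alpha,\alpha)=\dim(W\mid K_{t-1})-\dim(W\mid K_t)=\kappa_t .
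\end{equation}

Next fix $v$ and take the sequence of Lemma~\ref{lem:urn}. Translation by $\alpha_{t+1}-\alpha_t$ preserves $\prec$ and maps $\Delta_t$ into $\Delta_{t+1}$. Hence $W_t(v,\alpha_t)\subseteq W_{t+1}(v,\alpha_{t+1})$. The first term of $\delta_{t+1}(v,\alpha_{t+1})$ is thus at most the term subtracted in $\delta_t(v,\alpha_t)$, and so $\sum_t\delta_t(v,\alpha_t)\le\dim V_v$. Taking expectations,
\[
\dim V_v\ge\sum_{t=1}^\mu\frac1{b_t}\sum_{\alpha\in\Delta_t}\delta_t(v,\alpha).
\]
Sum over $v$ and use \eqref{ball}. The set $\{t,\dots,M\}^d$ has at least $M^d(1-d(t-1)/M)$ elements, so
\[
\frac1{M^d}\sum_v\dim V_v\ge\Lambda_d-\frac1M\sum_{t=1}^\mu\kappa_t\frac{d(t-1)}{b_t}.
\]
The claim follows from $b_t\ge1+d(t-1)$ and $\sum_t\kappa_t=n$.
\end{proof}

\section{Joint Observer Design}\label{sec:design}
We use the Brunovsk\'y form of an observable pair \cite{Bru}. After an output injection and changes of state and output coordinates, $(A,L)$ is a direct sum of observable single-output systems of dimensions $\mu_1,\dots,\mu_r$. A further injection places the poles of each summand. Thus the row space of $L$ has a basis $\ell_1,\dots,\ell_r$ with the following property. For any real monic polynomials $\chi_a$ of degrees $\mu_a$, there is a matrix $\Gamma$ such that
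\begin{equation}\label{bru}
\ell_a\,\chi_a(B)=0\quad(1\le a\le r),\qquad\text{where } B=A-\Gamma L .
\end{equation}
Let $L_t$ be the matrix with rows $\ell_1,\dots,\ell_{\kappa_t}$. The next lemma lets us design for $B$ in place of $A$.

\begin{lemma}\label{lem:impl}
Order the nodes with the leaders first. For each follower $i$, let $\mathcal P_i$ be a nonempty set of earlier nodes that $i$ hears. Put $T_j=I_n$ for the leaders. Suppose that each follower has a matrix $T_i$ with
\[
L=H_iT_i,\qquad T_iB=F_iT_i+\sum_{j\in\mathcal P_i}F_{ij}T_j,
\]
where $F_i$ is Schur stable. Then there is an observer in which the order of each follower $i$ is the number of rows of $T_i$.
\end{lemma}

\begin{proof}
The leaders estimate $x$ among themselves and use $H_j=L$. Follower $i$ picks $p\in\mathcal P_i$ and runs
\[
z_i[k+1]=F_iz_i[k]+\sum_{j\in\mathcal P_i}F_{ij}z_j[k]+T_i\Gamma\hat\psi_p[k].
\]
The errors $\epsilon_i=z_i-T_ix$ satisfy $\epsilon_i[k+1]=F_i\epsilon_i[k]+\sum_jF_{ij}\epsilon_j[k]+T_i\Gamma H_p\epsilon_p[k]$. They tend to zero by induction along the order.
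\end{proof}

The combinations to be stored come from a network code. Consider finite layers $X_1,\dots,X_J$ of vertices. Some vertices are \emph{sources}, and every other vertex $v\in X_l$ has a set $P(v)\subseteq X_{l+1}$ of parents, which is empty if $l=J$. A \emph{route} starts in $X_1$, moves to a parent at each step, and stops at the first source or in $X_J$.

\begin{lemma}\label{lem:code}
Let $r_1\ge\dots\ge r_J>r_{J+1}=0$ be integers, let $w_1=1$ and $w_2,\dots,w_J\ge1$, and put $c_l=\lceil r_l/w_l\rceil$. Suppose that each vertex of $X_1$ starts a random route that visits any given vertex of $X_l$ with probability at most $1/w_l$, for every $l$. Then there are matrices $U_v\in\mathbb R^{c_l\times r_l}$, $v\in X_l$, which are invertible for $l=1$ and satisfy
\begin{equation}\label{code}
U_v=\Bigl[\ \textstyle\sum_{u\in P(v)}F_{vu}U_u\quad E_v\ \Bigr]
\end{equation}
whenever $v$ is not a source. Here $E_v$ has $r_l-r_{l+1}$ columns.
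\end{lemma}

\begin{proof}
Treat the entries of all $F_{vu}$ and $E_v$, and of $U_v$ at the sources, as parameters. For $v\in X_1$, $\det U_v$ is a polynomial in them. It suffices to show that each of these finitely many polynomials is nonzero.

Fix $v\in X_1$. For each $a\le r_1$, add a terminal joined to every vertex $u$ at which column $a$ of $U_u$ consists of parameters. Send one unit of flow from $v$ to each terminal along the random route, leaving the route at the first vertex joined to that terminal. Only the units with $a\le r_l$ reach $X_l$, so a vertex of $X_l$ carries at most $r_l/w_l\le c_l$.

By the integral flow theorem there are $r_1$ paths from $v$, one to each terminal, with at most $c_l$ of them through any vertex of $X_l$. At each vertex $u$, assign different rows of $U_u$ to the paths through it. Set to $1$ the parameters that link consecutive rows of a path. Also set to $1$ the entry in column $a$ of the last row of the path to terminal $a$. Set all other parameters to $0$. Then $U_v$ is a permutation matrix.
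\end{proof}

\begin{proposition}\label{prop:acyclic}
Suppose that the followers induce an acyclic graph, and let $w_1=1$ and $w_2,\dots,w_\mu\ge1$. Suppose that each follower $i_1$ starts a random walk with $i_{t+1}\in\mathcal N_{i_t}$, stopped at the first node that hears a leader, such that $\Pr(i_t=u)\le1/w_t$ for all $u$ and all $t\le\mu$. Then
\[
q_1(\mathcal G)\le\sum_{t=1}^\mu\lceil\kappa_t/w_t\rceil .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:code} with $r_t=\kappa_t$ and with a vertex $(i,t)\in X_t$ for each follower $i$. This vertex is a source if $i$ hears a leader. Otherwise its parents are the vertices $(j,t+1)$ with $j\in\mathcal N_i$.

Take $\chi_a(s)=s^{\mu_a}$ in \eqref{bru}, and let $T_i$ be the stack of the blocks $T_{i,t}=U_{(i,t)}L_tB^{t-1}$, $t\le\mu$. The first block has the same row space as $L$. If $i$ hears a leader, the equation of Lemma~\ref{lem:impl} holds with $F_i=0$. Otherwise, since $\ell_aB^t=0$ for $a>\kappa_{t+1}$, equation \eqref{code} expresses $T_{i,t}B$ through the blocks $T_{j,t+1}$ with $j\in\mathcal N_i$. The resulting $F_i$ is nilpotent. Apply Lemma~\ref{lem:impl} with a topological order.
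\end{proof}

Rounding can cost almost one state for each $t$, which is too much when $\mu$ is large. The next design reduces this loss by handling distant predictions on coarser scales. It works on every network.

\begin{definition}[Schedule]
A schedule is a sequence of pairs $(w_l,j_l)$, called the width and the stage, that starts at $(1,0)$. Each step is either a \emph{spread} $(w,j)\to(w+1,j)$ or, if $w$ is even or equal to $1$, a \emph{fold} $(w,j)\to(\max\{1,w/2\},j+1)$. We put $t_1=1$ and $t_{l+1}=t_l+2^{j_l}$.
\end{definition}

\begin{proposition}\label{prop:schedule}
For every schedule and every network, $q_1(\mathcal G)\le\sum_{l}\lceil\kappa_{t_l}/w_l\rceil$.
\end{proposition}

\begin{proof}
Let $J$ be the last $l$ with $t_l\le\mu$, and put $r_l=\kappa_{t_l}$ and $c_l=\lceil r_l/w_l\rceil$. Let $D\ge|\mathcal V|$ be a multiple of $2^{j_J+1}$. We construct a matrix $T_v$ for each $v\in\{0,\dots,D\}$, to be used by all nodes at distance $v$ from $\mathcal S$.

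\emph{Step 1: the code.} Layer $l$ consists of the sites $v\in2^{j_l}\mathbb Z$ with $0\le v\le D$. Site $0$ is a source. The parents of $v>0$ are those of $v$ and $v-2^{j_l}$ that lie in layer $l+1$.

We build each random route with the restriction $v\ge0$ removed, and then stop it at $0$, which it cannot jump over. Suppose that its distribution in layer $l$ has masses at most $1/w$. In a fold, each parent has two children, so the new masses are at most $\min\{1,2/w\}$. In a spread, a set of $g\ge1$ sites has at least $g+1$ parents, and its mass is at most
\[
\min\{1,g/w\}\le(g+1)/(w+1).
\]
By the max-flow min-cut theorem, the mass can be moved to the parents so that each receives at most $1/(w+1)$. Lemma~\ref{lem:code} now gives matrices $U_{v,l}$.

\emph{Step 2: the stored rows.} Define the Chebyshev polynomials $p_0(s)=s$ and $p_{j+1}=2p_j^2-1$, all of whose roots are real. Put $\pi_1=1$ and $\pi_{l+1}=\pi_lp_{j_l}$, so that $\deg\pi_l=t_l-1$. If $t_l\le\mu_a<t_{l+1}$, choose $\chi_a$ in \eqref{bru} to be a monic divisor of $\pi_{l+1}$ of degree $\mu_a$. Let
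\[
Y_{v,l}=U_{v,l}L_{t_l}\pi_l(B).
\]
We have $\ell_a\pi_{l+1}(B)=0$ for $a>r_{l+1}$. So for $v>0$, equation \eqref{code} gives
\begin{equation}\label{layer}
Y_{v,l}\,p_{j_l}(B)=\sum_{u\in P(v)}F_{vu,l}\,Y_{u,l+1}.
\end{equation}

\emph{Step 3: realization.} By downward induction on $j$, we construct $T_v$ at the sites $v\in2^j\mathbb Z$, always with $T_0=I_n$. For $v>0$, the matrix $T_v$ will have $\sum_{l:j_l\ge j}c_l$ rows, will include the blocks $Y_{v,l}$ of stage $j$, and will satisfy
\begin{equation}\label{stage}
T_v\,p_j(B)=F_vT_v+N_vT_{v-2^j},
\end{equation}
where all eigenvalues of $F_v$ lie in the real interval $(-1,1)$. For $j=j_J+1$, take matrices with no rows.

Suppose that stage $j+1$ is done, and let $v>0$ be one of its sites. The matrix $(F_v+I)/2$ has its eigenvalues in $(0,1)$. Its principal square root $R$ is therefore real, with eigenvalues in $(0,1)$. Keep $T_v$, and at the midpoint $u=v-2^j$ put $T_u=T_vp_j(B)-RT_v$. Since $p_j^2=(p_{j+1}+1)/2$,
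\[
T_v\,p_j(B)=RT_v+T_u,\qquad T_u\,p_j(B)=-RT_u+\tfrac12N_vT_{v-2^{j+1}} .
\]
So \eqref{stage} holds on the finer set of sites, with no increase in the number of rows.

Now append the blocks $Y_{v,l}$ of stage $j$ at every site $v>0$. By \eqref{layer}, each needs only rows of the next layer at $v$ or $v-2^j$. Those rows are present, because the matrices at the sites of stage $j+1$ were kept and $T_0=I_n$. The new $F_v$ is block triangular, with diagonal blocks $\pm R$ and a nilpotent matrix. This completes the induction.

For $j=0$, equation \eqref{stage} reads $T_vB=F_vT_v+N_vT_{v-1}$, and $Y_{v,1}$ has the same row space as $L$. A follower at distance $v$ hears a node at distance $v-1$, so Lemma~\ref{lem:impl} applies.
\end{proof}

\section{Main Results}
We first combine the bounds on lattices.

\begin{theorem}\label{thm:lattice}
Under Assumptions~\ref{as:plant} and~\ref{as:net}, for all $d,M,m\ge1$,
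\[
m\Bigl(\Lambda_d-\frac nM\Bigr)<q_m(\mathcal L_{d,M})\le\sum_{t=1}^{\mu}\Bigl\lceil\frac{m\kappa_t}{b_t}\Bigr\rceil .
\]
Consequently $\lim_{M\to\infty}q_\infty(\mathcal L_{d,M})=\Lambda_d$. If $b_t$ divides $m\kappa_t$ for every $t$ and $M\ge mn$, then $q_m(\mathcal L_{d,M})=m\Lambda_d$. For the ring and the square lattice,
\[
\Lambda_1=\sum_{a=1}^rh(\mu_a),\qquad \Lambda_2=\sum_{a=1}^r\frac{2\mu_a}{\mu_a+1}<2r .
\]
\end{theorem}

\begin{proof}
Apply Propositions~\ref{prop:lower} and~\ref{prop:acyclic} to $m$ copies. In the latter, take the walk $i_1-\alpha_t$ from Lemma~\ref{lem:urn} and $w_t=b_t$. Under the divisibility condition and for $M\ge mn$, the only integer between the two bounds is $m\Lambda_d$. Finally, $\Lambda_d=\sum_a\sum_{t\le\mu_a}1/b_t$, where $b_t=t$ for $d=1$ and $b_t=t(t+1)/2$ for $d=2$.
\end{proof}

Next we show that long rings are the worst networks for the order per copy.

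\begin{theorem}\label{thm:worst}
Under Assumption~\ref{as:plant},
\[
\Lambda_1\le Q_1\le\min\Bigl\{\ \sum_{t=1}^\mu\Bigl\lceil\frac{\kappa_t}{t}\Bigr\rceil,\quad \sum_{a=1}^r\lfloor\log_2(2\mu_a)\rfloor,\quad \Lambda_1+2\lceil\sqrt r\,\rceil\log_2(2\mu)\Bigr\}.
\]
In particular:
\begin{itemize}
\item[(i)] $Q_m/m\to\Lambda_1$, and $Q_m=m\Lambda_1$ whenever $m$ is divisible by $1,\dots,\mu$;
\item[(ii)] $Q_1\le\frac32\Lambda_1$;
\item[(iii)] if all $r$ indices equal $\mu$, then $r\,h(\mu)\le Q_1\le(1+8/\sqrt r)\,r\,h(\mu)$.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bound follows from Proposition~\ref{prop:lower} with $d=1$ and $M\to\infty$. The upper bounds come from three schedules in Proposition~\ref{prop:schedule}. Using only spreads gives $w_l=t_l=l$, and hence the first bound. Using only folds gives $w_l=1$ and $t_l=2^{l-1}$. The order is then $\sum_{j\ge0}\kappa_{2^j}$, which is the second bound.

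For the third, put $\tau=\lceil\sqrt r\,\rceil$ and fold exactly when the width is $2\tau$. By induction, the layer $(w,j)$ has $t=2^j(w+1)-1\ge2^jw$. So at most $\log_2(2\mu)$ stages contribute. The first layer of each stage $j\ge1$ costs at most $\lceil r/\tau\rceil\le\tau$. To every other layer assign the set $I$ of integers in $(2^j(w-1),2^jw]$. These sets are disjoint, and since $\kappa$ is nonincreasing,
\[
\frac{\kappa_t}{w}\le\sum_{t'\in I}\frac{\kappa_{t'}}{t'} .
\]
These layers thus cost at most $\Lambda_1$ before rounding. Rounding adds at most $2\tau$ in stage $0$ and at most $\tau$ in each later stage. The total excess is at most $2\tau$ per stage, as claimed.

Part (i) is the first bound applied to $m$ copies. Part (ii) follows from the second bound and $h(2^j)\ge\frac23(j+1)$. This inequality is checked directly for $j\le3$, and follows from $h(\mu)>\ln\mu+0.577$ for $j\ge4$. The same estimate gives $\log_2(2\mu)\le2h(\mu)$, so the third bound implies (iii).
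\end{proof}

Thus joint estimation lowers the worst-case order by at most one third. On a particular network it can save much more, as we now show.

\begin{definition}[Block Network]
For $d\ge2$, the network $\mathcal T_{d,P}$ has one leader, which hears every node. Its followers are the sequences of distinct elements of $\{1,\dots,P\}$ whose length is one of $1,d,d^2,\dots$. A sequence of length $1$ is called a \emph{relay} and hears only the leader. A longer sequence hears its $d$ consecutive blocks of equal length.
\end{definition}

\begin{lemma}\label{lem:ramsey}
For all $q\ge1$ and $d\ge2$ there are $P$ and $n_0$ such that $q_1(\mathcal T_{d,P})>q$ for every plant with $r=1$ and $n\ge n_0$.
\end{lemma}

\begin{proof}
Consider an observer in which every follower has order at most $q$, and add zero states to make these orders equal to $q$. In the notation of Lemma~\ref{lem:labels}, let $\ell=Lx$, and let $v_{u,1},\dots,v_{u,q}$ be the coordinates of relay $u$. A \emph{relation} is a vector of real polynomials with
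\[
\gamma_0(s)\,\ell+\sum_{u,a}\gamma_{u,a}(s)\,v_{u,a}=0 .
\]
Its degree is the largest degree of a coefficient. We list $\ell$ first, followed by the positions $(u,a)$ in lexicographic order.

\emph{Step 1: relations forced by the network.} Let $D\ge1$, and take any sequence of $d^D$ distinct relays. The corresponding follower and its ancestor blocks of length greater than $1$ form a tree with fewer than $d^D$ nodes. Stack their coordinates in $\zeta$, and those of the relays in $v$. Then $s\zeta=F\zeta+Nv$ and $\ell=H\zeta$ for some real matrices $F$, $N$ and $H$. The relays are $D$ edges away from the follower, so $HF^jN=0$ for $j<D-1$. Multiplying by the adjugate of $sI-F$, and writing $\chi=\det(sI-F)$, we obtain
\begin{equation}\label{forced}
\chi(s)\,\ell-\sum_{u,a}f_{u,a}(s)\,v_{u,a}=0,\qquad \deg\chi\le qd^D,\qquad\deg f_{u,a}\le\deg\chi-D .
\end{equation}

\emph{Step 2: homogeneous relays.} Suppose that the lemma is false. Then for all $\nu$ and $P$ there is such an observer for a plant with $n>\nu$. For relays $u_1<\dots<u_j$ and $a\le q$, consider the relations that involve only $\ell$ and these relays, and whose last nonzero coefficient is at $(u_j,a)$. Record their least degree, or record $\nu$ if there is none of degree below $\nu$.

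Take $P$ large in terms of $\nu$ and $q$. By Ramsey's theorem there are $\nu$ relays on which the recorded value depends only on $(j,a)$, for all $j\le\nu$. Renumber them $1,\dots,\nu$ in increasing order, and call the value $g_\nu(j,a)$. Along a diagonal subsequence of the integers $\nu$, every $g_\nu(j,a)$ converges to a limit $g(j,a)\in\mathbb N\cup\{\infty\}$.

Let $j_a$ be the least $j$ with $g(j,a)<\infty$, or $\infty$ if there is none. Call $(u,a)$ \emph{dependent} if $u\ge j_a$, and \emph{free} otherwise. Choose an integer $c\ge1$ that bounds $j_a$ and $g(j_a,a)$ whenever $j_a$ is finite. Put
\[
D=qc^2+1,\qquad \Theta=qd^D(1+c).
\]
Fix $\nu>\Theta$ in the subsequence, so large that $g_\nu(j_a,a)\le c$ whenever $j_a$ is finite, and $g_\nu(u,a)>\Theta$ for all free positions with $u\le d^D$. From now on we use only the relays $1,\dots,d^D$.

For each dependent position $(u,a)$, apply homogeneity to the relays $1,\dots,j_a-1,u$. This gives a relation $\rho^{u,a}$ of degree at most $c$ that involves only $\ell$ and those relays, with its last nonzero coefficient at $(u,a)$.

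\emph{Step 3: elimination.} Define a vector $\xi$ of rational functions as follows. Its entry at $\ell$ is $1$, and its free entries are $0$. Its dependent entries are found in increasing order from the equations $\rho^{u,a}\cdot\xi=0$.

The degree of a rational function is that of its numerator minus that of its denominator. Each equation produces an entry whose degree exceeds the largest degree of the entries it uses by at most $c$. An entry of relay $u$ depends only on equations of relay $u$ and of the relays $1,\dots,c-1$, so on at most $qc$ equations. All entries of $\xi$ therefore have degree at most $qc^2<D$. Let $\gamma$ be the relation \eqref{forced}. The leading term of $\chi$ cannot cancel in $\gamma\cdot\xi$, so $\gamma\cdot\xi\ne0$.

Now remove the dependent positions from $\gamma$, from last to first, by the replacements
\[
\gamma\ \longleftarrow\ (\rho^{u,a})_{u,a}\,\gamma-\gamma_{u,a}\,\rho^{u,a}.
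\]
Each replacement raises the degree by at most $c$, multiplies $\gamma\cdot\xi$ by a nonzero polynomial, and restores no later position. The result is a nonzero relation of degree at most $\Theta$, supported on $\ell$ and the free positions.

If its last nonzero coefficient is at a free position $(u,a)$, then $g_\nu(u,a)\le\Theta$, contrary to the choice of $\nu$. Otherwise a nonzero polynomial of degree at most $\Theta<n$ annihilates $\ell$, contrary to Lemma~\ref{lem:labels}(i).
\end{proof}

\begin{theorem}\label{thm:gap}
For all $q\ge1$ and $d\ge2$ there are an integer $n_0$ and a strongly connected network $\mathcal G$ with one leader, in which each follower hears at most $d$ nodes, with the following property. Every plant with $r=1$ and $n\ge n_0$ that satisfies Assumptions~\ref{as:plant} and~\ref{as:net} has
\[
q_1(\mathcal G)>q\qquad\text{and}\qquad q_\infty(\mathcal G)<\frac d{d-1}.
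\]
\end{theorem}

\begin{proof}
Take $\mathcal G=\mathcal T_{d,P}$ and $n_0$ from Lemma~\ref{lem:ramsey}. The followers induce an acyclic graph. From any follower, move repeatedly to a uniformly chosen block until a relay is reached. If this walk has a $t$-th node, that node is uniform on $d^{t-1}$ distinct followers. Proposition~\ref{prop:acyclic} gives $q_m(\mathcal G)\le\sum_{t=1}^n\lceil m/d^{t-1}\rceil$. Hence $q_\infty(\mathcal G)\le\sum_{t=1}^nd^{1-t}<d/(d-1)$.
\end{proof}

\begin{remark}
Every follower needs one state per function, by Lemma~\ref{lem:labels}(ii). For large $d$, the order per copy in Theorem~\ref{thm:gap} is thus nearly the least possible. The proof gives no useful bound on the size of the network.
\end{remark}

\begin{remark}
For a single function, Theorem~\ref{thm:worst} gives $\lceil h(n)\rceil\le Q_1\le\lfloor\log_2(2n)\rfloor$, compared with $r^\star=n$. The two bounds agree for $n\le7$ and for $11\le n\le15$. We have not determined $Q_1$ for general $n$.
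\end{remark}

\section{Conclusion}
We showed that the order needed at the sensorless followers of a distributed functional observer is not additive over independent plants. We found the limiting order per copy for directed rings, directed lattices and the worst network, and we constructed networks on which joint estimation saves an arbitrarily large factor.

Three questions remain open here. The first is the exact worst-case order for one function. The second is the order per copy on undirected lattices, where using predictions from all directions creates feedback loops that Lemma~\ref{lem:impl} does not cover. The third is how much of the saving survives when the sensitivity to noise is constrained.

\end{document}
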